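# Tight bounds on pure dynamic programming for the sum of weighted completion times with unrestricted weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of $n$ tasks with deadlines and weights of either sign is to be scheduled on one machine so that the sum of weighted completion times is minimum. Dell'Amico, Martello and Vigo solve this problem by a recursion with $O(n2^nD^2)$ operations, where $D$ is the largest deadline. We study how far this can be improved by pure recursions. These may depend arbitrarily on the processing times and deadlines, but handle the weights only through affine functions, minima and positive linear combinations. Size $O(n\min\{2^nD,\,n3^n\})$ suffices. We prove, with no complexity assumption, that sizes $(2-\varepsilon)^nD^{O(1)}$, $2^nD^{1-\varepsilon}$ and $(3-\varepsilon)^n$ are all unattainable. The optimal worst-case size is $(2+o(1))^n$ for nonnegative weights and $(3+o(1))^n$ for unrestricted weights. The latter is also the optimal size for the classical problem with release dates. Pruning that depends on the exact weights is outside the model.

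*Keywords:* Scheduling; Single machine; Idle time; Dynamic programming; Tropical circuits; Lower bounds

## 1. Introduction

Tasks $T_1,\dots,T_n$ must be processed on one machine, one at a time and without interruption, from time zero onwards. Task $T_j$ has a positive integer processing time $p_j$, a positive integer deadline $d_j$ and an integer weight $w_j$ of either sign. Problem $P$ asks for completion times $C_j\le d_j$ that minimize $\sum_jw_jC_j$. In three-field notation it is $1|\bar d_j|\sum w_jC_j$. We write $z^*(w)$ for the optimal value and $D$ for the largest deadline.

Already with positive weights, $P$ is strongly NP-hard (Lenstra et al. [15]). Negative weights express earliness penalties, and they can make it profitable to leave the machine idle. Bard et al. [1] and Dell'Amico et al. [4] therefore extend the recursion of Held and Karp [8] to states consisting of a task set and a time instant. The bound given in [4] is $O(n2^nD^2)$. We ask whether the factor $2^n$ is needed, and whether idle time really forces a further factor.

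Lower bounds for exact scheduling algorithms have usually been derived from the Exponential Time Hypothesis; see Jansen et al. [11] and, for deadlines, Heeger et al. [7]. Dhar et al. [5] suggested the Set Cover Conjecture as a route to a sharp base for bin packing. Recent preprints report refutations of both hypotheses [3, 14, 16]. We prove unconditional bounds instead, for the class of *pure* recursions, or tropical circuits (see Jukna [13]). The recursion of [4], without its dominance and bounding criteria, belongs to this class.

The closest earlier work is that of Jerrum and Snir [12], who showed that the subset recursions for the assignment and travelling salesman problems are optimal among pure recursions. Their proof uses about $n^2$ independent costs, each occurring at most once in a solution. Problem $P$ has only $n$ weights, which occur with large coefficients, so a recursion need not build schedules from disjoint task sets. Hrubeš and Yehudayoff [10] and Hertrich and Loho [9] bound circuits of this more general kind through planar shadows or extension complexity. We know of no earlier result that determines the base of the exponential for $P$.

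We find that the base is 2 for nonnegative weights and 3 for unrestricted weights. No base below 2 is possible even when an arbitrary power of $D$ is allowed. With base 2 and unrestricted weights, the best exponent of $D$ is exactly 1. The lower bounds hold even if the ratios between the weights are known in advance to within a factor $1+1/n$. The hard instances are obtained by a probabilistic argument.

Section 2 defines pure recursions and gives the upper bounds. Section 3 bounds their size through pairwise adjacent vertices of a polytope. Section 4 constructs a family of packings, which Section 5 turns into instances of $P$. All instances considered have a feasible schedule. For numbers $a_j$ and an index set $X$ we write $a(X)=\sum_{j\in X}a_j$.

## 2. Dynamic programming

**Definition 1.** Let the processing times and deadlines be fixed. A *pure recursion* is a sequence $f_1,\dots,f_s$ of functions of $w$ in which each step $f_i$ is one of the following:

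(a) an affine function of $w$ with arbitrary real coefficients;

(b) $\lambda f_j+\mu f_k$, with $j,k<i$ and real constants $\lambda,\mu>0$;

(c) $\min\{f_j,f_k\}$, with $j,k<i$.

Its *size* is the number of steps of type (c). It is *exact* on $W\subseteq\mathbb R^n$ if $f_s(w)=z^*(w)$ for every integer vector $w\in W$.

The states may have any meaning, and the effort spent on designing the recursion is not counted.

**Example 1.** If all deadlines equal the total processing time and $w\ge0$, Smith's rule [19] gives
$$z^*(w)=\sum_jw_jp_j+\sum_{j<k}\min\{w_jp_k,\,w_kp_j\}.$$
This is a pure recursion of size $\binom n2$, although each of the $n!$ sequences is optimal for some weights.

The following upper bounds adapt standard arguments. A bound of order $3^n$ for a problem with release dates appears in Woeginger's survey [20].

**Theorem 1.** *For all processing times and deadlines there is a pure recursion, exact for all weights, of size at most*
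$$n\sum_{k=1}^n\binom nk\min\{D,\,(n+1)(2^k+2^{n-k})\}\ \le\ \min\{n2^nD,\ 2n(n+1)3^n\}.\tag{1}$$
*For nonnegative weights, size $n2^n$ suffices.*

**Proof.** The feasible schedules with a given sequence form a polytope, so some optimal schedule is a vertex of such a polytope. In it, every maximal run of contiguous tasks starts at time zero or contains a task ending at its deadline. Otherwise the run could be moved in both directions.

Put $d_0=0$. For a nonempty task set $X$, let $\Theta(X)$ consist of the integers in $[1,D]$ of the form $d_a+p(Y)$ with $Y\subseteq X$, or $d_a-p(Y)$ with $Y\cap X=\emptyset$, where $0\le a\le n$. Each initial segment $X$ of the above schedule ends at a time in $\Theta(X)$. For $t\in\Theta(X)$ define
$$F(X,t)=\min\Big\{F(X,t-1),\ \min_{j\in X:\,d_j\ge t}\big(F(X\setminus\{j\},t-p_j)+w_jt\big)\Big\}.$$
For $t\notin\Theta(X)$, let $F(X,t)$ denote the value at the largest element of $\Theta(X)$ below $t$, or $+\infty$ if there is none. Let $F(\emptyset,t)$ be $0$ for $t\ge0$ and $+\infty$ otherwise. Which terms are infinite does not depend on $w$, so they can be deleted.

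Every finite $F(X,t)$ is the cost of a feasible schedule of $X$ within $(0,t]$. By induction, $F$ does not exceed the cost of any initial segment of the chosen optimal schedule. Hence $F(\{1,\dots,n\},D)=z^*(w)$. Each state needs at most $n$ minima, which gives (1). For $w\ge0$ no idle time is needed, and we can take $\Theta(X)=\{p(X)\}$. ∎

## 3. Adjacent schedules

The next lemma is a geometric counterpart of Schnorr's bound for separated sets of monomials [17]. Its proof uses the rigidity of triangles, familiar from the study of Minkowski summands (Shephard [18]). Pairwise adjacent vertices were used by Bondarenko [2] to bound a different class of algorithms.

**Lemma 1.** *Let $W\subseteq\mathbb R^n$ be an open cone, let $\pi$ be a linear map on $\mathbb R^n$, and let $Q$ be the polytope $\operatorname{conv}\{\pi(C):C\text{ feasible}\}$. Let $V$ be a set of at least two points of $Q$. Suppose that for any distinct $y,y'\in V$ there is a vector $\omega$, with $\pi^{\mathsf T}\omega\in W$, whose set of minimizers over $Q$ is the segment $[y,y']$. Then every pure recursion exact on $W$ has size at least $|V|/2$.*

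**Proof.** The limit of $f_i(tw)/t$ as $t\to\infty$ is computed by the same recursion with all additive constants deleted. Since $z^*$ is positively homogeneous, we may assume that there are no such constants. By homogeneity and continuity, $f_s=z^*$ then holds on all of $W$.

Substitute $w=\pi^{\mathsf T}\omega$. Step $i$ now computes $\min\{\omega\cdot a:a\in Q_i\}$ for a polytope $Q_i$. In the three cases of Definition 1, $Q_i$ is a point, the Minkowski sum $\lambda Q_j+\mu Q_k$, or $\operatorname{conv}(Q_j\cup Q_k)$.

The functions belonging to $Q_s$ and $Q$ agree near each vector $\omega$ of the hypothesis. Their directional derivatives at $\omega$ determine the face on which $\omega$ is minimized. So the points of $V$ are pairwise adjacent vertices of $Q_s$.

For each $y\in V$ choose a generic linear function that is minimized over $Q_s$ at $y$ and has a unique minimizer $a_i(y)$ over every $Q_i$. Define the steps *active for $y$* by the following rules:

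- Step $s$ is active.
- Both operands of an active sum are active.
- An operand $j$ of an active minimum $i$ is active if $a_j(y)=a_i(y)$. At least one operand has this property.

If $i$ is active for $y$, then
$$y+\theta\,(Q_i-a_i(y))\subseteq Q_s\quad\text{for some }\theta>0.\tag{2}$$
Indeed, (2) holds for $i=s$, and each rule passes from a step $i$ to an operand $j$ such that a positive multiple of $Q_j-a_j(y)$ lies in $Q_i-a_i(y)$.

Let $V_i$ be the set of points for which $i$ is active. Take distinct $y,y'\in V_i$ and put $\Delta=a_i(y')-a_i(y)$. By (2), $y+\theta\Delta$ and $y'-\theta'\Delta$ lie in $Q_s$ for some $\theta,\theta'>0$. A vector $\omega$ minimized exactly on $[y,y']$ therefore has $\omega\cdot\Delta=0$. Hence $y+\theta\Delta\in[y,y']$, and $\Delta$ is a multiple of $y'-y$.

It follows that $a_i$ is either constant or injective on $V_i$. If not, there are distinct $y,y',y''\in V_i$ with $a_i(y)=a_i(y')\ne a_i(y'')$. One nonzero vector is then parallel to both $y''-y$ and $y''-y'$, so three vertices are collinear, which is impossible.

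Call step $i$ *separating* if $a_i$ is not constant on $V_i$. Step $s$ is separating. For $y\in V$, let $i$ be the first separating step active for $y$. It is not of type (a). Nor is it a sum: both operands would be active on all of $V_i$ and not separating, which would make $a_i$ constant on $V_i$.

So $i$ is a minimum, and it has a nonseparating operand $j$, active for $y$, with $a_j(y)=a_i(y)$. Charge $y$ to the pair $(i,j)$. If $y'$ is charged to the same pair, then
$$a_i(y)=a_j(y)=a_j(y')=a_i(y'),$$
and injectivity gives $y=y'$. Each minimum is thus charged at most twice. ∎

## 4. Packings

Fix a real $\beta\in[2,3]$ and an integer $q\ge4$, and let $m$ be a large multiple of 3. Asymptotic notation in the construction refers to $m\to\infty$, with constants depending only on $\beta$ and $q$.

**Definition 2.** Let $J=\{1,\dots,mq\}$ be a set of *items*. A *packing* is a partition $x=(x_1,\dots,x_m)$ of $J$ into sets of size $q$, where $x_i$ is the content of *bin* $i$. A packing $x$ is a *mixture* of packings $u$ and $v$ if $x_i\in\{u_i,v_i\}$ for every $i$. The bins are divided into three *groups* of $m/3$ consecutive bins.

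We will attach three integers $c_j,h_j,g_j$ to each item. For $I\subseteq J$ we call $c(I)$, $h(I)$ and $g(I)$ the *check sum*, the *label* and the *drift* of $I$. Let $L(x)\in\mathbb Z^3$ list the total drift of each group under $x$.

**Lemma 2.** *For large $m$ there are integers $c_j\ge0$, $h_j\ge1$, $0\le g_j<E$, targets $\bar c_1,\dots,\bar c_m$, a multiset $H$ of $m$ positive integers, and a set $\mathcal F$ of packings with the properties below. Call a packing $x$* valid *if $c(x_i)=\bar c_i$ for all $i$ and its labels $h(x_i)$ form the multiset $H$.*

*(a) We have $c_j=O(m^q)$, $h(J)=O(m)$ and $E\le4^m(\beta-1)^{(1-1/\beta)mq}$. If $\beta=2$, then $E=1$.*

*(b) For each $i$, distinct $q$-sets with check sum $\bar c_i$ have distinct labels.*

*(c) All packings in $\mathcal F$ are valid, and $|\mathcal F|\ge(\beta^q/(60q^2))^m$.*

*(d) Let $u,v\in\mathcal F$ be distinct. Either $u$ and $v$ are their only mixtures, or there are exactly two more, $x$ and $x'$. In the second case, the bins where $u$ and $v$ differ split into nonempty sets $A$ and $A'$, the packings $x$ and $x'$ arise from $u$ by adopting $v$ on $A$ and on $A'$ respectively, and*
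$$\|L(u)\|^2+\|L(v)\|^2\ne\|L(x)\|^2+\|L(x')\|^2.\tag{3}$$

**Proof.** For packings $u\ne v$, let $\Gamma(u,v)$ be the multigraph whose vertices are the bins with $u_i\ne v_i$. Each item that changes bin gives an edge between its two bins. There are no isolated vertices.

If an item lies in $u_i$ and in $v_{i'}$ with $i\ne i'$, a mixture contains it exactly once. The mixture therefore follows $u$ in both bins or $v$ in both. Conversely, the bins of a component hold the same items under $u$ and $v$. So the mixtures are obtained precisely by choosing $u$ or $v$ on each component of $\Gamma(u,v)$.

*Check sums.* Put $\kappa=m/\beta$ and $M=\lceil18\kappa^q\rceil$. Choose the $c_j$ independently and uniformly from $\{0,\dots,M-1\}$. A linear system of rank $\rho$ in the $c_j$ holds with probability at most $M^{-\rho}$.

Call $v\ne u$ a *twin* of $u$ if $c(v_i)=c(u_i)$ for all $i$. The matrix of these equations is an oriented incidence matrix of $\Gamma(u,v)$. Its rank is the number of vertices minus the number of components. For a fixed packing $u$ define:

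- $N_1$, the number of twins whose graph is connected and has at most $\kappa$ vertices;
- $N_2$, the number of twins whose graph has two components, each with more than $\kappa$ vertices;
- $N_3$, the number of triples $(i,I,I')$ where $I\ne I'$ are $q$-sets and $c(I)=c(I')=c(u_i)$.

The items of $k$ given bins can be redistributed among them in at most $k^{kq}$ ways. Also $\binom mk\le(em/k)^k\le(9\kappa/k)^k$. Hence
$$\mathbb EN_1\le\sum_{2\le k\le\kappa}\binom mkk^{kq}M^{1-k}\le M\sum_{2\le k\le\kappa}\Big[\tfrac12(k/\kappa)^{q-1}\Big]^k.$$
The terms with $k\ge m^{1/4}$ contribute at most $2M2^{-m^{1/4}}$. Each other term contributes $O(m^{q-3(q-1)/2})=O(m^{-1/2})$. So $\mathbb EN_1=o(1)$.

For $N_2$, there are at most $3^m$ choices of the two components, whose sizes satisfy $k,k'>\kappa$ and $k+k'\le m$. The function $\psi(k)=k\ln(k/\kappa)$ is convex, vanishes at $\kappa$ and increases from there. Thus $\psi(k)+\psi(k')\le\psi(k+k'-\kappa)\le\psi(m-\kappa)$, and
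$$\mathbb EN_2\le3^mM^2e^{q\psi(m-\kappa)}=3^mM^2(\beta-1)^{(1-1/\beta)mq}=:R.$$

For $N_3$, put $K=\binom{mq}q/M=O(1)$. Three distinct 0–1 vectors are never collinear, so the two equations have rank two unless $I$ or $I'$ equals $u_i$. Hence $\mathbb EN_3\le m(2K+K^2)$.

Call $u$ *good* if $N_1=0$, $N_2\le5R$ and $N_3\le5m(2K+K^2)$. By Markov's inequality, $u$ is good with probability at least $1/2$. Fix the $c_j$ so that at least half of all packings are good.

There are $(mq)!/(q!)^m\ge m^{mq}/(eq)^m$ packings, and at most $(qM)^m$ vectors of check sums. Since $M\le19\kappa^q$, some vector $(\bar c_i)$ is shared by at least
$$\tfrac12\big(\beta^q/(52q^2)\big)^m\tag{4}$$
good packings.

*Labels.* By the bound on $N_3$, property (b) concerns $O(m)$ pairs of $q$-sets. Assign each pair to the largest item in its symmetric difference, and choose $h_1,h_2,\dots$ in turn. Each pair assigned to $j$ forbids one value of $h_j$, and we take the least positive integer not forbidden. This gives (b) with $h(J)=O(m)$.

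The labels of a packing form a partition of the integer $h(J)$. An integer $t$ has at most $e^{3\sqrt t}$ partitions. So a fraction $e^{-O(\sqrt m)}$ of the packings counted in (4) share one multiset $H$ of labels. Let $\mathcal F_0$ be this set.

*Drifts.* Let $u,v\in\mathcal F_0$ be distinct. Adopting $v$ on one component of $\Gamma(u,v)$ gives a twin of $u$. Since $N_1=0$, every component has more than $m/\beta$ vertices. If $\beta=2$ there is only one component, and we finish with $E=1$ and $\mathcal F=\mathcal F_0$.

For $2<\beta\le3$ there are at most two components. Put $E=\lceil20R\rceil$, which satisfies (a) for large $m$. Choose the $g_j$ independently and uniformly from $\{0,\dots,E-1\}$.

Suppose that there are two components $A,A'$, with mixtures $x,x'$. Put $\Delta=L(x)-L(u)$ and $\Delta'=L(x')-L(u)$. Then $L(v)=L(u)+\Delta+\Delta'$, so (3) says that $\Delta\cdot\Delta'\ne0$. This product is a bilinear form in the drifts of the items of $A$ and those of $A'$.

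Each component has more than $m/3$ bins, so it has an edge joining different groups. Let $j$ and $j'$ be items giving such edges in $A$ and $A'$. The coefficient of $g_jg_{j'}$ is the inner product of two vectors, each a difference of two distinct coordinate unit vectors of $\mathbb R^3$. This inner product is $\pm1$ or $\pm2$.

The form is therefore a nonzero polynomial of degree two. By the Schwartz–Zippel lemma it vanishes with probability at most $2/E$. A given $u$ violates (3) with some $v$ with probability at most $5R\cdot2/E\le1/2$. Fix the $g_j$ so that at least half of $\mathcal F_0$ is involved in no violation, and let $\mathcal F$ be that part. Then (c) and (d) hold for large $m$. ∎

## 5. Lower bound

### 5.1. The instance

It is convenient to reverse time. Put $S_j=D-C_j$ and $r_j=D-d_j$. Task $T_j$ then occupies $[S_j,S_j+p_j)\subseteq[0,D)$, subject to $S_j\ge r_j$. Words such as "start" and "before" refer to reversed time in Sections 5.1 and 5.2. As in the classical hardness proofs [15], special tasks will cut the horizon into bins.

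Take the data of Lemma 2, and put
$$Z=m^{q+7},\qquad B_k=EZ^{k+2}\quad(k=0,\dots,9).$$
There are $m(q+9)$ tasks, of three sorts.

- Each *item* $j$ is a task of length $B_5+h_jB_1+c_jB_0+g_j$.
- For each $y\in H$, counted with multiplicity, there are four *fillers* of type $y$. The filler of kind $k\le3$ has length $B_{5+k}-y^kB_k+y^{k+1}B_{k+1}$. The filler of kind 4 has length $B_9-y^4B_4$.
- For each bin $i$ there are five *markers* $(i,1),\dots,(i,5)$ of length 1.

The nominal length of bin $i$ is
$$\ell_i=\bar c_iB_0+qB_5+B_6+B_7+B_8+B_9+5.$$
Put $o_1=0$. Put $o_{i+1}=o_i+\ell_i+g(J)$ if bin $i$ ends a group, and $o_{i+1}=o_i+\ell_i$ otherwise. Let $D=o_{m+1}$. Items and fillers have release date 0, and the markers have release dates
$$r_{ik}=o_i+\bar c_iB_0+qB_5+\sum_{l=1}^{k-1}(B_{5+l}+1)\quad(k\le4),\qquad r_{i5}=o_{i+1}-1.$$
Every feasible schedule has total idle time $2g(J)$ in $[0,D)$. Moreover,
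$$D\le E\,m^{O(1)}.\tag{5}$$

**Definition 3.** A *canonical schedule* of a valid packing $x$ processes the bins in order, and starts every task as early as possible. Bin $i$ begins with the items of $x_i$ in nondecreasing order of length. Then come its five markers in order, with a filler of kind $k$ and type $h(x_i)$ between $(i,k)$ and $(i,k+1)$.

Let $\delta_{ik}\ge0$ denote the start time of marker $(i,k)$ minus its release date. In a canonical schedule the label terms telescope, so bin $i$ has total length $\ell_i+g(x_i)$. Let $\sigma_i$ be the total drift of bin $i$ and the earlier bins of its group. Then
$$\delta_{ik}=h(x_i)^kB_k+\sigma_i\qquad(k\le4).\tag{6}$$
If bin $i$ does not end a group, then $\delta_{i5}=\sigma_i$. If it ends group $l$, then $\delta_{i5}=0$, and this marker is preceded by an idle interval of length $g(J)-L_l(x)$. In particular, canonical schedules are feasible.

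Let $\pi(C)$ list the following quantities:

- the completion time of each marker;
- the sum of the completion times of all items and fillers;
- the sum $\sum_jp_jC_j$ over all tasks.

Canonical schedules of $x$ differ only by exchanges of equally long items or fillers. They therefore have a common image, which we denote by $\pi[x]$.

Finally, define a negative vector $w^0$. Its entry is $-m^5/B_k$ for a marker $(i,k)$ with $k\le4$, $-1/(EZ)$ for a marker $(i,5)$, and $-1/(DZ)$ for an item or filler.

### 5.2. Optimal schedules

We select two labels in each bin by the quartic polynomial used to show that cyclic polytopes are neighborly (see Gale [6]).

**Lemma 3.** *For distinct $u,v\in\mathcal F$ there is a vector $w=\pi^{\mathsf T}\omega$, with $w_j/w^0_j=1+O(m^{-2})$ for all $j$, whose optimal schedules are exactly the canonical schedules of the valid mixtures of $u$ and $v$.*

**Proof.** Write
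$$\varphi_i(y)=(y-h(u_i))^2(y-h(v_i))^2=\sum_{k=0}^4\alpha_{ik}y^k.$$
Labels are $O(m)$, so $\alpha_{ik}=O(m^3)$ for $k\ge1$. With numbers $|\lambda_i|\le1$ to be chosen, consider the objective
$$\Phi=\sum_{i=1}^m\left[\sum_{k=1}^4\frac{m^5+\alpha_{ik}}{B_k}\,\delta_{ik}+\frac{\delta_{i5}}{EZ}+\lambda_i\frac{\delta_{i2}-\delta_{i1}}{B_2}\right]+\frac1{DZ}\sum_{\text{items, fillers}}S_j.$$
Up to an additive constant, $\Phi=w\cdot C$ for a vector $w$ of the required form. After terms are collected, every $\delta_{ik}$ and every $S_j$ in $\Phi$ has a positive coefficient.

*Canonical schedules.* For a valid packing $x$, the sum $\sum_i\sum_{k=1}^4m^5h(x_i)^k$ depends only on $H$. By (6), the value of $\Phi$ is a constant plus
$$\sum_{i=1}^m\Big[\varphi_i(h(x_i))+\rho_i(x_i)+\lambda_i\big(h(x_i)^2-h(x_i)/Z\big)\Big].\tag{7}$$
Here $\rho_i(x_i)$ collects two contributions, both determined by the set $x_i$ and independent of the $\lambda$'s.

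The first is the cost of the delay that the drift $g(x_i)\le qE$ causes to the markers of bin $i$ and to the later bins of its group. The coefficients of all tasks add up to $O(m/(EZ))$, so this cost is $O(m/Z)$. The second is the cost of the offsets of the items and fillers of bin $i$ from the start of that bin, which is $O(1/Z)$. Hence $\rho_i=O(m/Z)$.

If $u_i=v_i$, take $\lambda_i=0$. Otherwise their labels differ by Lemma 2(b), so the factors multiplying $\lambda_i$ in (7) differ by at least 1. We can then choose $\lambda_i=O(m/Z)$ so that the $i$th bracket has the same value at $u_i$ and at $v_i$.

If $x_i\notin\{u_i,v_i\}$, Lemma 2(b) gives $\varphi_i(h(x_i))\ge1$, while the other terms of the bracket are $o(1)$. So the best canonical schedules are exactly those of the valid mixtures.

*Other schedules.* It remains to show that every optimal schedule is canonical. Canonical schedules have $\Phi=O(m^{10})$. All collected terms of $\Phi$ are nonnegative, so an optimal schedule satisfies
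$$\delta_{ik}=O(m^5B_k)=o(B_5)\quad(k\le4),\qquad\delta_{i5}=O(m^{10}EZ)=o(B_0).\tag{8}$$
Consecutive release dates of markers differ by at least $B_5$, so the markers appear in their intended order. The last one ends at $D$. The items and fillers thus lie in the $5m$ gaps preceding the markers. The total idle time is $2g(J)=o(B_0)$.

The total length of any set of items and fillers has the form $\sum_{k=0}^9a_kB_k+o(B_0)$, with integer digits $a_k=O(m^{q+1})=o(Z)$. Here $a_5$ counts the items and $a_{5+k}$ counts the fillers of kind $k$. If two expressions of this form differ by $o(B_l)$, their digits agree for all $k\ge l$. Otherwise the highest differing digit would dominate the difference.

By (8), the tasks in the gap before $(i,1)$ have total length $qB_5+o(B_5)$. They are therefore exactly $q$ items, forming a set $x_i$. For $k\le4$, the tasks in the gap after $(i,k)$ have total length $B_{5+k}+o(B_5)$. This gap therefore holds just one filler of kind $k$, say of type $y_k$.

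By the second estimate in (8), the five gaps of bin $i$ together hold tasks of total length $\ell_i-5+o(B_0)$. Comparing digits $0,\dots,4$ gives
$$c(x_i)=\bar c_i,\qquad h(x_i)=y_1,\qquad y_1^2=y_2^2,\qquad y_2^3=y_3^3,\qquad y_3^4=y_4^4.$$
Types are positive, so all four equal $h(x_i)$. Every filler is used, hence the labels form $H$ and $x$ is valid.

Since all coefficients are positive, every task starts as early as its sequence permits. Since the items have equal coefficients, an exchange of neighbors shows that they appear in nondecreasing order of length within each bin. The schedule is therefore canonical. ∎

**Lemma 4.** *For distinct $u,v\in\mathcal F$ we have $\pi[u]\ne\pi[v]$. The segment joining these points is the set of minimizers over $Q=\operatorname{conv}\{\pi(C):C\text{ feasible}\}$ of a vector $\omega$ with $(\pi^{\mathsf T}\omega)_j/w^0_j=1+O(m^{-2})$ for all $j$.*

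**Proof.** By Lemma 3, the images of the valid mixtures span a face of $Q$. We show that these images are affinely independent. The face is then a simplex, and an arbitrarily small perturbation of $\omega$ exposes the required edge.

By (6), the quantity $(\delta_{i2}-\delta_{i1})/B_2=h(x_i)^2-h(x_i)/Z$ is an affine function of $\pi[x]$. It distinguishes $u_i$ from $v_i$ whenever they differ. Thus $\pi[u]\ne\pi[v]$, which settles the first case of Lemma 2(d).

In the second case, consider an affine dependence with coefficients $\mu_u,\mu_v,\mu_x,\mu_{x'}$, where a mixture that is not valid has coefficient 0. Applying the above function for a bin of $A$ and a bin of $A'$ gives $\mu_v+\mu_x=0$ and $\mu_v+\mu_{x'}=0$. So a nontrivial dependence requires all four mixtures to be valid and
$$\pi[u]+\pi[v]=\pi[x]+\pi[x'].\tag{9}$$

Now $\sum_jp_j(S_j+p_j/2)$ is the integral of $t$ over the times $t$ at which the machine is busy. In a canonical schedule, the idle interval of group $l$ is $[\tau_l+L_l,\ \tau_l+g(J))$ for a constant $\tau_l$. Therefore
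$$\sum_jp_jS_j=\text{constant}+\sum_{l=1}^3\tau_lL_l+\tfrac12\|L\|^2.$$
Since $L(u)+L(v)=L(x)+L(x')$, the last coordinate of (9) contradicts (3). ∎

### 5.3. Size of pure recursions

For a vector $a\in\mathbb R^n$ with nonzero entries, let $W(a)$ be the set of $w$ such that the ratios $w_j/a_j$ are all positive and the largest is less than $1+1/n$ times the smallest. This is an open cone.

**Theorem 2.** *Let $1<b<3$. If $b\ge2$, fix also $\gamma>(b-1)^{1-1/b}$. For all sufficiently large $n$ there are processing times and deadlines for $n$ tasks, and a negative vector $w^0$, such that every pure recursion exact on $W(w^0)$ has size at least $b^n$. Moreover:*

*(i) if $b<2$, then $D\le n^{O(1)}$, with an exponent depending only on $b$, and the same lower bound holds on the cone $W(p)$ of positive weights;*

*(ii) if $b\ge2$, then $D\le\gamma^n$.*

**Proof.** In case (i) take $\beta=2$. In case (ii) take $\beta\in(b,3]$ with $(\beta-1)^{1-1/\beta}<\gamma$. Choose $q$ so large that
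$$\big(\beta^q/(60q^2)\big)^{1/(q+9)}>b$$
and, in case (ii), $4^{1/q}(\beta-1)^{1-1/\beta}<\gamma$.

Let $m$ be the largest multiple of 3 with $m(q+9)\le n$, and take the instance of Section 5.1. If $k=O(1)$ tasks are missing, add unit tasks with deadlines $1,\dots,k$ and increase all other deadlines by $k$. The new completion times are forced. Append them to $\pi$, and give the new tasks weight $-1$ in $w^0$ and in the vectors of Lemma 4.

For large $n$, all these weight vectors lie in $W(w^0)$. Lemma 1 gives size at least $|\mathcal F|/2$, which exceeds $b^n$ by Lemma 2(c). The bounds on $D$ follow from (5) and Lemma 2(a).

In case (i) we have $g(J)=0$, so no feasible schedule has idle time and $\sum_jp_jC_j$ is constant. This sum is a linear function of $\pi(C)$. Adding a large multiple of $p$ to each weight vector leaves its minimizers unchanged and moves it into $W(p)$. Lemma 1 applies again. ∎

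**Corollary 1.** *The following statements hold for pure recursions solving $P$.*

*(a) For $b<2$ and any constant $a\ge0$, size $O(b^nD^a)$ cannot be achieved on all instances, even for positive weights only or negative weights only.*

*(b) For $0\le a<1$, size $2^{n+o(n)}D^a$ cannot be achieved on all instances, even for negative weights only.*

*(c) The optimal worst-case size for $n$ tasks is $(2+o(1))^n$ for nonnegative weights, and $(3+o(1))^n$ for negative or unrestricted weights.*

*(d) For unrestricted weights, base 3 is already needed when $D\le2^{2n/3}$. For each $\gamma<2^{2/3}$, a smaller base suffices when $D\le\gamma^n$.*

**Proof.** Part (a) follows from Theorem 2(i), and part (c) from Theorems 1 and 2.

For (b), observe that
$$\frac{\ln(b/2)}{(1-1/b)\ln(b-1)}\to1\qquad\text{as }b\downarrow2.$$
We can therefore choose $b>2$ and $\gamma>(b-1)^{1-1/b}$ with $b>2\gamma^a$, and apply Theorem 2(ii).

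The first claim of (d) holds because $(b-1)^{1-1/b}<2^{2/3}$ for $2\le b<3$. For the second, consider the sum in (1). If $k/n$ is close enough to $1/3$ or $2/3$, then $\binom nk\gamma^n$ is exponentially smaller than $3^n$, since $\binom n{\lfloor n/3\rfloor}^{1/n}\to3/2^{2/3}$. For all other $k$, the binomial tail bound shows that $\binom nk(2^k+2^{n-k})$ is exponentially smaller than $3^n$. ∎

Definition 1 applies equally to $1|r_j|\sum w_jC_j$, with release dates fixed in place of deadlines.

**Corollary 2.** *For $1|r_j|\sum w_jC_j$ with positive weights, the optimal worst-case size of a pure recursion is $(3+o(1))^n$.*

**Proof.** Reversing time about $\max_jr_j+\sum_jp_j$ gives an instance of $P$, so Theorem 1 supplies the upper bound.

For the lower bound, reverse an instance of Theorem 2. Give task $T_j$ the weight $|w_j|=-w_j$, where $w\in W(w^0)$, and put $\Omega=\sum_j|w_j|$. Replace the requirement that all tasks end by $D$ with one extra task of release date $D$, integer length $K$ and weight $K\Omega$. The ratio $\Omega/\min_j|w_j|$ is bounded on $W(w^0)$, so we can fix $K$ with $K\min_j|w_j|>D\Omega$ on the whole cone.

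The original tasks cost at most $D\Omega$ when they all end by $D$. Optimal schedules have integer start times. Delaying the extra task adds at least $K\Omega$, and any task placed after it costs at least $K\min_j|w_j|$. So in every optimal schedule the extra task starts at $D$ and comes last.

The optimum thus equals $z^*(w)$ plus a linear function of $w$. A recursion for the new instance yields one of the same size that is exact on $W(w^0)$, and Theorem 2 applies for every $b<3$. ∎

## 6. Conclusion

Within pure dynamic programming, the bound $O(n2^nD^2)$ of [4] can be lowered to $O(n\min\{2^nD,\,n3^n\})$. The base 2, the exponent 1 of $D$ and the base 3 are each best possible, in the sense of Corollary 1. Allowing negative weights therefore multiplies the worst-case size by $(3/2+o(1))^n$.

Two questions remain. For $D\le\gamma^n$ with $1<\gamma<2^{2/3}$, the bases given by Theorems 1 and 2 do not coincide. Also, our bounds do not cover algorithms that subtract computed values or branch on the exact weights. These include the branch-and-bound algorithm and the pruned recursion of [4], as well as the geometric data structures with which Dhar et al. [5] beat $3^n$ on parallel machines. Any algorithm that solves $P$ with $O((3-\varepsilon)^n)$ operations must go beyond pure recursions.
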